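\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\slope}{sl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Retr}{Retr}

\title{A smoothing algorithm with convergent iterates for nonsmooth minimization over the Stiefel manifold, and its optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

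\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $f(BX)+h(X)$ over the Stiefel manifold, where $f$ is convex and Lipschitz continuous and $h$ has a Lipschitz continuous gradient. Zhu, Huang, Yang and Li proved that the accumulation points of a subsequence of their smoothing iterates are stationary. Later results on the convergence of the whole sequence rely on the Kurdyka--\L ojasiewicz property. We give a restarted smoothing algorithm whose whole sequence of iterates converges on every instance, without that property. The limit is a global minimizer. After $N$ evaluations the current iterate has stationarity residual $O(N^{-2/(d-1)})$, where $d\ge2$ is the dimension of the manifold. On semialgebraic instances the residual is also $O(N^{-1/3})$. We prove that the rate $N^{-2/(d-1)}$ is optimal: every deterministic or randomized algorithm with a faster rate has divergent iterates on some instance. In particular, guaranteed convergence of the iterates is incompatible with a polynomial complexity bound whose exponent is independent of the dimension.
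\end{abstract}

\section{Introduction}
This paper is concerned with the orthogonality constrained problem
\begin{equation}\label{P}
\begin{cases}
\min\limits_{X\in\R^{n\times p}} F(X):=f(BX)+h(X)\\
\text{s.t.}\ \ X^\top X=I_p.
\end{cases}
\end{equation}
Here $p\le n$ and $B\in\R^{q\times n}$. The function $f$ is convex and $L_f$-Lipschitz, and $h$ has an $L_h$-Lipschitz gradient. The feasible set is the Stiefel manifold $\St=\St_{n,p}$, of dimension
\[
d=np-p(p+1)/2.
\]
We assume $n\ge3$, which is equivalent to $d\ge2$. Sparse principal component analysis and the construction of graph Fourier bases are instances of \eqref{P}; see \cite{ZHYL}.

Zhu, Huang, Yang and Li \cite{ZHYL} replace $f$ by its Moreau envelope and decrease the smoothing parameter $\mu_k$ adaptively. They obtain three algorithms, one of which is the smoothing Riemannian gradient descent (SRGD) algorithm. Their main result \cite[Theorems 4.5 and 4.8]{ZHYL} states that every accumulation point of the subsequence $\{X_k:\mu_{k+1}\ne\mu_k\}$ is stationary. We ask whether, under the same hypotheses, an algorithm can make the whole sequence converge, and how fast such an algorithm can be.

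\subsection{Existing methods}
Three groups of results bear on this question.

\textbf{Methods with complexity guarantees.}
Smoothing methods \cite{BR,PWHD}, augmented Lagrangian methods \cite{XJLS}, the Riemannian ADMM of \cite{DJHW} and the descent--ascent method of \cite{CDW} find an $\epsilon$-stationary point with $O(\epsilon^{-3})$ evaluations. Si, Deng and Huang \cite{SDH} obtain $O(\epsilon^{-2})$ under an additional condition on the nonsmooth term. These bounds control a residual and do not imply that the iterates converge.

\textbf{Methods with convergent iterates.}
For nonconvex problems, convergence of the whole sequence is usually derived from the Kurdyka--\L ojasiewicz (KL) property \cite{AMA,ABS}. Tao \cite{Tao2} and Xu, Li and Pong \cite{XLP} recently extended this approach to Euclidean methods with a vanishing smoothing parameter. Huang et al.\ \cite{HXQYZ} apply it to an inexact Riemannian proximal gradient method. The hypotheses of \eqref{P} do not imply the KL property. Without it, gradient trajectories \cite{AMA} and variable smoothing methods \cite{Tao1} can diverge. Each of these counterexamples concerns a particular method.

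\textbf{Trapping methods.}
Vavasis \cite{Vav}, Bubeck and Mikulincer \cite{BM} and Hollender and Zampetakis \cite{HZ} study the cost of finding one $\epsilon$-stationary point of a smooth function in fixed dimension. The methods of \cite{BM,HZ} enclose such a point in a shrinking box by sampling the walls of the box. In \cite{HZ} this costs $O(\epsilon^{-(d-1)/2})$ evaluations, which is optimal for $d=2$ but worse than gradient descent for $d>5$. The accuracy is fixed in advance, and the points returned for different accuracies need not be close.

\subsection{Our contributions}
We determine the best rate that is compatible with convergence of the iterates.

First, we propose a restarted SRGD algorithm (RSRGD), which uses only values and gradients of the smoothed objective of \cite{ZHYL}. On every instance of \eqref{P}, its whole sequence converges to a global minimizer, and the residual of the current iterate is $O(N^{-2/(d-1)})$ after $N$ evaluations (Theorem~\ref{thm:main}). No KL property or genericity is assumed. On semialgebraic instances, such as the graph Fourier basis problem, the residual is also $O(N^{-1/3})$.

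Second, we prove that every algorithm with a faster rate than $N^{-2/(d-1)}$ has divergent iterates on some instance (Theorem~\ref{thm:lower}). This holds even if the algorithm is randomized, the rate is required only of the best iterate, and its constant depends on the instance. For large $d$ it follows that the theorem of \cite{ZHYL} cannot be upgraded to whole-sequence convergence for SRGD itself, or for any method of complexity $O(\epsilon^{-3})$.

Convergence alone can be obtained by exhaustive search, if one always prefers the first candidate that has not been ruled out. This is the leftmost-path construction of computability theory \cite{Soare}, and our selection rule is a variant of it. What is new is the combination of convergence with the optimal rate, and the lower bound. We take the use of walls from \cite{BM,HZ} and the use of summable perturbations from Borwein and Preiss \cite{BP}. Hidden paths and chain arguments are standard in lower bounds \cite{Aldous,Vav,CDHS}. We use them to move all critical points of a Morse function back and forth infinitely often.

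Our results count evaluations, not arithmetic operations, and the constants grow at least exponentially with $d$. RSRGD is not meant to replace SRGD in large computations.

\subsection{Notations}
We write $\|\cdot\|$ and $\|\cdot\|_2$ for the Frobenius and spectral norms of a matrix. On $\R^d$, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms, and $\Ball_r$ is the closed Euclidean ball of radius $r$ about $0$. The boundary $\partial\cR$ of a set $\cR\subseteq\St$ is taken relative to $\St$, so $\partial\St=\emptyset$. We put $\min\emptyset=+\infty$ and $F_*=\min_\St F$. We take $L_f>0$, set $\kappa=L_f^2/2$, and fix a positive number
\[
G\ge L_f\|B\|_2+\max\{\|\nabla h(X)\|:\|X\|_2\le1\}.
\]
In Sections~\ref{sec:alg} and~\ref{sec:conv}, $C$ denotes constants that depend only on $n,p,\|B\|_2,L_f,L_h$ and $G$.

\subsection{Organization}
Section~\ref{sec:pre} collects the facts on $\St$ that we need. Section~\ref{sec:alg} develops the algorithm, and Section~\ref{sec:conv} proves its convergence. Section~\ref{sec:lower} shows that its rate is optimal, and Section~\ref{sec:end} concludes.

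\section{Preliminaries on manifold optimization}\label{sec:pre}
The orthogonal projection onto the tangent space at $X\in\St$ is $P_X\xi=\xi-\frac12X(X^\top\xi+\xi^\top X)$. If $X,X'\in\St$ and $D=X'-X$, then $X^\top D+D^\top X=-D^\top D$. Hence
\begin{equation}\label{normal}
\|D-P_XD\|\le\tfrac12\|D\|^2.
\end{equation}
For a tangent vector $\xi$ put $S=(I_p+\xi^\top\xi)^{1/2}$. The polar retraction $\Retr_X(\xi)=(X+\xi)S^{-1}$ satisfies
\begin{equation}\label{retr}
\|\Retr_X(\xi)-X\|\le\|\xi\|,\qquad \|\Retr_X(\xi)-X-\xi\|\le\tfrac12\|\xi\|^2,
\end{equation}
because the two left-hand sides equal $(2\operatorname{tr}(I_p-S^{-1}))^{1/2}$ and $\|S-I_p\|$.

The Clarke subdifferential of $F$ is $\partial F(X)=B^\top\partial f(BX)+\nabla h(X)$.

\begin{definition}
The \emph{slope} and the \emph{residual} of $X\in\St$ are
\[
\slope(X)=\dist(0,P_X\partial F(X)),\qquad
\res(X)=\inf_{X'\in\St}\max\{\|X'-X\|,\slope(X')\}.
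\]
The point $X$ is \emph{stationary} if $\slope(X)=0$.
\end{definition}

Thus $\res(X)<\epsilon$ means that $X$ is within $\epsilon$ of a point with slope less than $\epsilon$. If $f=0$, then $\slope(X)=\|P_X\nabla h(X)\|$ is Lipschitz on $\St$, so $\res$ and $\slope$ agree up to a constant factor. We use Fermat's rule in the following form, which follows from \cite[Sections 2.3 and 2.4]{Clarke}.

\begin{proposition}\label{fermat}
If $b$ is $\epsilon$-Lipschitz near $X$ and $X$ is a local minimizer of $F+b$ on $\St$, then $\slope(X)\le\epsilon$.
\end{proposition}

Next we subdivide $\St$. By compactness, we can fix finitely many smooth diffeomorphisms $\varphi_i$ from a neighborhood of $[0,1]^d$ onto open subsets of $\St$, and a constant $c_0>0$, with three properties. The \emph{cores} $\varphi_i([\frac14,\frac34]^d)$ cover $\St$. The $i$th core is at distance at least $2c_0$ from $\St\setminus\varphi_i((0,1)^d)$. Finally,
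\begin{equation}\label{chart}
4c_0|u-u'|_\infty\le\|\varphi_i(u)-\varphi_i(u')\|\le|u-u'|_\infty,\qquad u,u'\in[0,1]^d.
\end{equation}

\begin{definition}
A \emph{patch} is a set $\varphi_i(Q)$, where $Q\subseteq[0,1]^d$ is a closed axis-parallel cube of dimension $d$ or $d-1$. Its \emph{size} is the side length of $Q$. A patch of dimension $d-1$ is a \emph{wall}.

The only \emph{region of level} $0$ is $\St$, and its \emph{cells} are the sets $\varphi_i([0,1]^d)$. A \emph{region of level} $j\ge1$ is a set $\varphi_i(Q)$, where $Q\subseteq[0,1]^d$ is a closed $d$-dimensional axis-parallel box with vertices in $2^{1-j}\mathbb Z^d$ and sides at most $2^{2-j}$. Its \emph{cells} are the images of the dyadic cubes of side $2^{-j}$ contained in $Q$. The \emph{skeleton} $\Sigma(\cR)$ of a region $\cR$ is the union of the boundaries of its cells.
\end{definition}

The chart, the box and the level are kept as part of the data. The \emph{center} of $\varphi_i(Q)$ is the image of the center of $Q$. A region of level $j\ge1$ has diameter at most $2^{2-j}$ and at most $4^d$ cells. Every cell of a region of level $j$ is a region of level $j+1$.

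\begin{lemma}\label{shrink}
Let $\cR$ be a region of level $j$, and let $\cP\subseteq\cR$ be a nonempty set of diameter at most $c_02^{-j}$. There is a region $\cR'$ of level $j+1$ with $\cP\subseteq\cR'\subseteq\cR$ such that every point of $\partial\cR'\setminus\partial\cR$ lies in $\Sigma(\cR)$ and is at distance at least $c_02^{-j}$ from $\cP$.
\end{lemma}
\begin{proof}
If $j=0$, take $\cR'=\varphi_i([0,1]^d)$ for a chart whose core meets $\cP$. Now let $j\ge1$ and $\cR=\varphi_i(Q)$. By \eqref{chart}, $\varphi_i^{-1}(\cP)$ has diameter at most $2^{-j}/4$ in the maximum norm. It therefore lies within $\frac34 2^{-j}$ of some $v\in Q\cap2^{-j}\mathbb Z^d$. Take
\[
\cR'=\varphi_i\big(Q\cap(v+[-2^{-j},2^{-j}]^d)\big).
\]
A point of $\partial\cR'\setminus\partial\cR$ has the form $\varphi_i(u)$ with $u\in Q$ and $|u-v|_\infty=2^{-j}$. It lies in the skeleton, and \eqref{chart} gives the distance bound.
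\end{proof}

For each pair $(\cR,\cP)$ we fix one such region and denote it by $\cR[\cP]$.

\section{A restarted smoothing algorithm for solving problem \eqref{P}}\label{sec:alg}
The first subsection derives two tools from the Moreau envelope. The second combines them with a selection rule to form the algorithm.

\subsection{The Moreau envelope and minimization over a patch}
For $\mu>0$ define
\[
F_\mu(X)=\min_Y\Big\{f(Y)+\frac1{2\mu}\|Y-BX\|^2\Big\}+h(X),\qquad V_\mu(X)=P_X\nabla F_\mu(X).
\]
The following facts are standard \cite{Beck}. We have $F-\kappa\mu\le F_\mu\le F$, and $F_\mu+\frac{L_h}2\|\cdot\|^2$ is convex. The gradient $\nabla F_\mu$ is Lipschitz with constant $L_\mu=\|B\|_2^2/\mu+L_h$. On the convex hull of $\St$ we have $\|\nabla F_\mu\|\le G$, and $F$ is $G$-Lipschitz there. With \eqref{normal} and $\rho=L_h+G$, these facts give the Riemannian subgradient inequality of \cite{Li}:
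\begin{equation}\label{weak}
F_\mu(X')\ge F_\mu(X)+\langle V_\mu(X),X'-X\rangle-\frac\rho2\|X'-X\|^2,\qquad X,X'\in\St.
\end{equation}

\begin{definition}\label{model}
An \emph{evaluation} at $(X,\mu)$ returns $F_\mu(X)$ and $\nabla F_\mu(X)$. An \emph{algorithm} is given $B,L_f,L_h$ and $G$. It makes a sequence of evaluations and, after the $N$th one, holds an iterate $X^{(N)}\in\St$. Each evaluation point and each iterate is a measurable function of the earlier answers and possibly of a random seed.
\end{definition}

As in a line search, a point at which $F_\mu$ is evaluated need not become an iterate.

\begin{lemma}\label{step}
Let $X\in\St$, $\mu>0$, $V=V_\mu(X)$ and $t_\mu=1/(L_\mu+G)$. Then the following statements hold:

(i) $X^+=\Retr_X(-t_\mu V)$ satisfies $\|X^+-X\|\le t_\mu\|V\|$ and $F_\mu(X^+)\le F_\mu(X)-\frac12t_\mu\|V\|^2$.

(ii) There is $X'\in\St$ such that
\[
\|X'-X\|\le\sqrt{\kappa\mu},\qquad \slope(X')\le\|V\|+C\sqrt\mu,\qquad F_\mu(X)\le F(X')+C(\|V\|^2+\mu).
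\]
\end{lemma}
\begin{proof}
By \eqref{retr} and the descent lemma,
\[
F_\mu(X^+)\le F_\mu(X)-t_\mu\|V\|^2+\tfrac12(G+L_\mu)t_\mu^2\|V\|^2,
\]
which gives Item (i). For Item (ii), let $X'$ minimize $F(\cdot)-\langle V,\cdot-X\rangle+(1+\frac\rho2)\|\cdot-X\|^2$ over $\St$. The minimum is at most $F(X)\le F_\mu(X)+\kappa\mu$. By \eqref{weak} it is at least $F_\mu(X)+\|X'-X\|^2$. This proves the first inequality. The second follows from Proposition~\ref{fermat}, and the third from \eqref{weak}.
\end{proof}

We shall also use the center of gravity method \cite[Theorem 2.1]{Bubeck}. Given a continuous convex function of oscillation at most $\omega$ on a convex body in $\R^m$, it finds a value within $(1-1/e)^{T/m}\omega$ of the minimum from $T$ values and subgradients. The next proposition applies it on many small cubes. An averaging argument avoids the factor $\log(1/\tau)$ that a direct application would cost.

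\begin{proposition}\label{estimate}
Let $K$ be a patch of dimension $m$ and size at most $s\le1$, and let $0<\tau\le1$. A number $v$ with $|v-\min_KF|\le\tau$ can be computed with at most
\[
C\,(1+s/\sqrt\tau)^m\log(2/s)
\]
evaluations.
\end{proposition}
\begin{proof}
Write $K=\varphi_i(Q)$, and let $\phi=F_\mu\circ\varphi_i$ on $Q$ with $\mu=\tau/\kappa$. It suffices to find $v\in[\min\phi,\min\phi+\tau]$. Since $\varphi_i$ has bounded second derivatives, the facts above show that $\psi=\phi+\frac{\rho_1}2|\cdot|^2$ is convex and $C$-Lipschitz on $Q$, for a constant $\rho_1\ge1$ independent of $\mu$. Divide $Q$ into $J^m$ equal subcubes, where $J=\lceil s\sqrt{m\rho_1/\tau}\rceil$.

Let $D$ be a subcube with center $z$. The function $\phi_D=\phi+\frac{\rho_1}2|\cdot-z|^2$ is convex, and $\phi\le\phi_D\le\phi+\tau/2$ on $D$. With $2^m+1$ evaluations we compute the tangent plane $\ell$ of $\phi_D$ at $z$ and the number
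\[
\omega_D=\sum_{u\text{ vertex of }D}\big(\psi(u)-\psi(z)\big).
\]
The function $\phi_D-\ell$ is convex and nonnegative. It vanishes at $z$ and differs from $\psi$ by an affine function, so its values at the vertices sum to $\omega_D$. Hence $\ell\le\phi_D\le\ell+\omega_D$ on $D$. The minimizers of $\phi_D$ therefore lie in the convex body
\[
\{u\in D:\ell(u)\le\min\nolimits_D\ell+\omega_D+\tau\},
\]
on which $\phi_D$ has oscillation at most $2\omega_D+\tau$. The center of gravity method finds a value of $\phi_D$ within $\tau/2$ of $\min_D\phi_D$ with $C\log(2+\omega_D/\tau)$ evaluations. The least of these values, over all $D$, is the required $v$.

It remains to bound the total cost. Fix $w$ such that $z\pm w$ are opposite vertices of $D$. The subcubes form at most $mJ^{m-1}$ chains in which consecutive centers differ by $2w$. Along a chain, the increments of $\psi$ over successive steps $w$ are nondecreasing and bounded by $C|w|$ in absolute value. Hence the sum of $\psi(z+w)+\psi(z-w)-2\psi(z)$ over the chain is at most $Cs/J$. Summing over the chains and the choices of $w$, we see that the average of $\omega_D$ is at most $Cs/J^2\le C\tau/s$. By Jensen's inequality, the total cost is at most $CJ^m\log(2+C/s)$.
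\end{proof}

We call this number $v$ the \emph{estimate of $K$ with accuracy $\tau$}.

\subsection{The algorithm}
Choosing the patch with the least estimate would not give convergence, since ties may be broken differently at each accuracy. We use the following rule. Let $K_1,\dots,K_r$ be patches with \emph{offsets} $\beta_1\le\dots\le\beta_r$, let $v_i$ be their estimates with accuracy $\tau$, and let $\epsilon>0$. We \emph{select} the first $K_i$ for which
\begin{equation}\label{select}
v_i+\epsilon\beta_i\le\min_l(v_l+\epsilon\beta_l)+2\tau.
\end{equation}

\begin{lemma}\label{stable}
Let $m_l=\min_{K_l}F$, and let $K_i$ be selected. Then the following statements hold:

(i) $m_i+\epsilon\beta_i\le\min_l(m_l+\epsilon\beta_l)+4\tau$.

(ii) If the patches and offsets are fixed and $\epsilon,\tau$ are small enough, then $i$ is the first index that minimizes $m_l$.
\end{lemma}
\begin{proof}
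Item (i) follows from \eqref{select} and $|v_l-m_l|\le\tau$. For Item (ii), let $i_*$ be the first minimizing index. If $m_l>m_{i_*}$, then $v_l+\epsilon\beta_l>v_{i_*}+\epsilon\beta_{i_*}+2\tau$ for small $\epsilon$ and $\tau$, so $l$ violates \eqref{select}. If $m_l=m_{i_*}$, then $l\ge i_*$ and $\beta_l\ge\beta_{i_*}$, so $v_l+\epsilon\beta_l\ge v_{i_*}+\epsilon\beta_{i_*}-2\tau$. Thus $i_*$ is the first index that satisfies \eqref{select}.
\end{proof}

Each iteration of RSRGD has three steps. The first finds a rough global minimizer $Y_k$. The second works at a much higher accuracy, which it can afford because it examines only walls. It produces a small region that contains a point of small slope. The third runs SRGD with a fixed smoothing parameter from the center of that region. Put
\[
\theta_j=\frac1{(j+1)(j+2)},\qquad s_j=\frac{c_0\theta_j2^{-j}}{12},\qquad j\ge0.
\]
Then $\sum_j\theta_j=1$ and $2s_{j+1}\le s_j\le6s_{j+1}$. Cells, and walls with equal offsets, are ordered by a fixed rule that does not depend on $k$.

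\begin{algo}[RSRGD]\label{alg}
Choose $X_0\in\St$. For $k=1,2,\dots$, set $\epsilon=2^{-k}$ and $\eta=\epsilon^{(d-1)/d}$, and perform the following steps.
\begin{enumerate}
\item \textbf{Search.} Set $\cD_0=\St$. For $j=0,\dots,k-1$, select $\cD_{j+1}$ among the cells of $\cD_j$, with zero offsets and accuracy $\eta2^{-j}$. Let $Y_k$ be the center of $\cD_k$. With one evaluation, compute $y$ such that $|y-F(Y_k)|\le\epsilon s_k$.

\item \textbf{Trapping.} Set $\cR_0=\St$, $\cP_0=\emptyset$ and $b_0=0$. For $j=0,\dots,k-1$:
\begin{enumerate}
\item[2a)] Cut each facet of each cell of $\cR_j$ into $\lceil2^{-j}/s_j\rceil^{d-1}$ walls of equal size. If $\cP_j\neq\emptyset$, cut it into $6^{d-1}$ walls of equal size. For each resulting wall $K$, compute its estimate $v_K$ with accuracy $\epsilon s_j$. Its offset is the value of $b_j$ at its center.
\item[2b)] If $\cP_j=\emptyset$ and $y\le\min_Kv_K-18\epsilon s_j$, let $\cR_{j+1}$ be the first cell of $\cR_j$ that contains $Y_k$. Set $\cP_{j+1}=\emptyset$ and $b_{j+1}=0$.
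\item[2c)] Otherwise, order the walls by offset, select $\cP_{j+1}$ among them by \eqref{select}, and set
\[
\cR_{j+1}=\cR_j[\cP_{j+1}],\qquad b_{j+1}=b_j+\theta_j\dist(\cdot,\cP_{j+1}).
\]
\end{enumerate}
Let $Z_k$ be the center of $\cR_k$.

\item \textbf{Descent.} Set $n_k=\lceil2^{k(d-1)/2}\rceil$ and $\mu=\mu_k=\min\{4^{-k},n_k^{-2/3}\}$. Starting from $U_0=Z_k$, compute $U_{i+1}=\Retr_{U_i}(-t_\mu V_\mu(U_i))$ for $i<n_k$. Let $X_k$ be the first $U_i$, $i\le n_k$, such that
\begin{equation}\label{accept}
\|V_\mu(U_i)\|\le\sqrt\mu\quad\text{and}\quad\|U_i-Z_k\|\le1/k.
\end{equation}
If there is none, set $X_k=Z_k$.
\end{enumerate}
\end{algo}

The walls in 2a) have size at most $s_j\le c_02^{-j}$, and their union is
\[
\Gamma_j:=\Sigma(\cR_j)\cup\cP_j\subseteq\cR_j.
\]
Hence Lemma~\ref{shrink} applies in 2c). As long as $\cP_j=\emptyset$ we have $Y_k\in\cR_j$, so 2b) is well defined. Each $b_j$ is nonnegative and $1$-Lipschitz.

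\section{Convergence analysis of the proposed algorithm}\label{sec:conv}
We first bound the accuracy and the cost of one iteration. We then compare different iterations.

\subsection{Accuracy and cost of one iteration}
\begin{proposition}\label{trap}
For every $k\ge1$ the following statements hold:

(i) $\res(Z_k)\le4\cdot2^{-k}$.

(ii) $F(Z_k)-F_*\le C2^{-k(d-1)/d}$.

(iii) Iteration $k$ uses at most $C2^{k(d-1)/2}$ evaluations.
\end{proposition}
\begin{proof}
We first prove Item (i). Let $j_0$ be the first level at which 2c) is used, and put $j_0=k$ if there is none. Then 2c) is used at all levels $j_0\le j<k$. We claim that
\begin{equation}\label{inv1}
F(Y_k)+32\epsilon s_j\le\min_{\partial\cR_j}F,\qquad 0\le j\le j_0.
\end{equation}
For $j=0$ the boundary is empty. If $j<j_0$, the test in 2b) gives $F(Y_k)+16\epsilon s_j\le\min_{\Sigma(\cR_j)}F$. Since $\partial\cR_{j+1}\subseteq\Sigma(\cR_j)$ and $s_j\ge2s_{j+1}$, this proves \eqref{inv1} at level $j+1$.

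Suppose that $j_0<k$, and put $\gamma_j=\min_{\Gamma_j}(F+\epsilon b_j)$. We claim that
\begin{equation}\label{inv2}
\gamma_j+12\epsilon s_j\le\min_{\partial\cR_j}(F+\epsilon b_j),\qquad j_0\le j\le k.
\end{equation}
At level $j_0$ we have $b_{j_0}=0$ and the test in 2b) fails. Therefore
\begin{equation}\label{switch}
\gamma_{j_0}\le F(Y_k)+20\epsilon s_{j_0},
\end{equation}
which together with \eqref{inv1} gives \eqref{inv2} for $j=j_0$. Assume \eqref{inv2} at some level $j<k$. On each wall, $b_j$ differs from the offset by at most $s_j$. Also $b_{j+1}=b_j$ on $\cP_{j+1}$, and $\cP_{j+1}\subseteq\Gamma_{j+1}$. Lemma~\ref{stable} (i) then yields
\begin{equation}\label{loss}
\gamma_{j+1}\le\min_{\cP_{j+1}}(F+\epsilon b_j)\le\gamma_j+6\epsilon s_j.
\end{equation}
Let $X\in\partial\cR_{j+1}$. If $X\in\partial\cR_j$, then $(F+\epsilon b_{j+1})(X)\ge\gamma_j+12\epsilon s_j$ by \eqref{inv2}, since $b_{j+1}\ge b_j$. Otherwise Lemma~\ref{shrink} shows that $X\in\Gamma_j$ and
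\[
(F+\epsilon b_{j+1})(X)\ge\gamma_j+\epsilon\theta_jc_02^{-j}=\gamma_j+12\epsilon s_j.
\]
By \eqref{loss}, $\gamma_j+12\epsilon s_j\ge\gamma_{j+1}+12\epsilon s_{j+1}$. This proves \eqref{inv2}.

Now apply \eqref{inv1} if $j_0=k$, and \eqref{inv2} otherwise. In both cases, a minimizer $X'$ of $F+\epsilon b_k$ over $\cR_k$ does not lie on $\partial\cR_k$. It is thus a local minimizer on $\St$, and $\slope(X')\le\epsilon$ by Proposition~\ref{fermat}. As $\cR_k$ has diameter at most $4\epsilon$, Item (i) follows.

Next we prove Item (ii). By Lemma~\ref{stable} (i), $\min_{\cD_{j+1}}F\le\min_{\cD_j}F+4\eta2^{-j}$. Hence $F(Y_k)\le F_*+8\eta+4G\epsilon$. Moreover, $\min_{\cR_k}F\le F(Y_k)+C\epsilon$. This is clear if $j_0=k$, and otherwise it follows from \eqref{switch}, \eqref{loss} and $b_k\ge0$. Since $F(Z_k)\le\min_{\cR_k}F+4G\epsilon$ and $\epsilon\le\eta$, Item (ii) follows.

Finally we prove Item (iii) by means of Proposition~\ref{estimate}. Step 1 costs at most
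\[
C\sum_{j<k}(j+1)\big(1+(2^{-j}/\eta)^{1/2}\big)^d\le C(k^2+\eta^{-d/2})\le C2^{k(d-1)/2}.
\]
At level $j$, Step 2 treats at most $C(j+1)^{2(d-1)}$ walls. Each costs at most
\[
C\big(1+\sqrt{s_j/\epsilon}\big)^{d-1}\log(2/s_j)\le C(j+1)2^{(k-j)(d-1)/2}.
\]
The series $\sum_j(j+1)^{2d-1}2^{-j(d-1)/2}$ converges because $d\ge2$. Step 3 uses at most $n_k+1$ evaluations.
\end{proof}

\subsection{Convergence of the whole sequence}
The sets and functions built in Steps 1 and 2 depend on $k$. We show that, at each fixed level, they change only finitely often.

\begin{proposition}\label{limit}
The sequence $\{Z_k\}$ converges to a global minimizer of \eqref{P}.
\end{proposition}
\begin{proof}
By Lemma~\ref{stable} (ii) and induction on $j$, the set $\cD_j$ is the same for all large $k$ and then contains a global minimizer. These limiting sets are compact and nested, and their diameters tend to zero. Hence $Y_k$ converges to a global minimizer $Y_*$.

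We now prove by induction on $j$ that the triple $(\cR_j,\cP_j,b_j)$ is the same for all large $k$, and that for these $k$ the set $\cP_j$ is empty or contains a global minimizer. This is trivial for $j=0$. Assume it at level $j$. The ordered list of walls and offsets in 2a) is then the same for all large $k$. There are two cases.

Suppose that $\min_{\Gamma_j}F>F_*$. Then $\cP_j=\emptyset$. As $k\to\infty$ we have $y\to F_*$ and $\min_Kv_K\to\min_{\Gamma_j}F$, so 2b) is used for all large $k$. The point $Y_*$ is not in $\Sigma(\cR_j)$, so it lies on the boundary of no cell of $\cR_j$. For large $k$, the cells that contain $Y_k$ are therefore exactly those that contain $Y_*$. Hence $\cR_{j+1}$ is eventually constant, with $\cP_{j+1}=\emptyset$ and $b_{j+1}=0$.

Suppose that $\min_{\Gamma_j}F=F_*$. Then $\min_Kv_K\le F_*+\epsilon s_j$ and $y\ge F_*-\epsilon s_j$, so 2c) is used. By Lemma~\ref{stable} (ii), for all large $k$ the wall $\cP_{j+1}$ is the first one in the list that contains a global minimizer. It determines $\cR_{j+1}$ and $b_{j+1}$. This completes the induction.

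Let $\cR_j^\infty$ be the eventual value of $\cR_j$. It contains a global minimizer, namely $Y_*$ if $\cP_j$ is eventually empty and a point of $\cP_j$ otherwise. The sets $\cR_j^\infty$ are compact and nested, and their diameters tend to zero. Their intersection is thus a single global minimizer $X_*$. For each $j$ we have $Z_k\in\cR_j^\infty$ for all large $k$, so $Z_k\to X_*$.
\end{proof}

We say that $F$ satisfies a \emph{\L ojasiewicz inequality} at a global minimizer $X_*$ if there are $c>0$ and $\vartheta\in[\frac12,1)$ such that
\begin{equation}\label{KL}
\slope(X)\ge c\,(F(X)-F_*)^\vartheta\quad\text{for all }X\in\St\text{ near }X_*.
\end{equation}
This holds whenever $f$ and $h$ are semialgebraic \cite[Theorem 3.1]{BDL}. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\{X_k\}$ be generated by RSRGD on any instance of \eqref{P}, and let $X^{(N)}$ be the last iterate completed within $N$ evaluations. Then the following statements hold:

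(i) The whole sequence $\{X_k\}$ converges to a global minimizer $X_*$. In particular, $X_*$ is stationary.

(ii) For all $N\ge1$,
\[
\res(X^{(N)})\le CN^{-2/(d-1)},\qquad F(X^{(N)})-F_*\le CN^{-2/d}.
\]

(iii) If \eqref{KL} holds at $X_*$, then also $\res(X^{(N)})=O(N^{-1/3})$, with a constant that depends on the instance.
\end{theorem}
\begin{proof}
Item (i) follows from Proposition~\ref{limit}, the bound $\|X_k-Z_k\|\le1/k$ and Proposition~\ref{fermat}.

For Item (ii), note that $X_k$ equals $Z_k$ or satisfies \eqref{accept}. In the second case Lemma~\ref{step} gives $\res(X_k)\le C\sqrt{\mu_k}\le C2^{-k}$ and $F(X_k)\le F(Z_k)+\kappa\mu_k$. By Proposition~\ref{trap}, in both cases
\[
\res(X_k)\le C2^{-k},\qquad F(X_k)-F_*\le C2^{-k(d-1)/d}.
\]
These bounds are trivial for $k=0$. If $X_k$ is the last iterate completed within $N$ evaluations, then $N\le C2^{k(d-1)/2}$ by Proposition~\ref{trap} (iii). Item (ii) follows.

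If $d\le7$, Item (iii) follows from Item (ii). Let $d>7$, so that $\mu=\mu_k=n_k^{-2/3}$, and let $k$ be large. Below, $C'$ denotes constants that depend on the instance but not on $k$. Continue the sequence $\{U_i\}$ of Step 3 indefinitely, and put
\[
V_i=V_\mu(U_i),\qquad \Delta_i=F_\mu(U_i)+\kappa\mu-F_*\ge0.
\]
Let $I\le\infty$ be the first index with $\|V_I\|\le\sqrt\mu$ or $\|U_I-Z_k\|>1/k$. For $i<I$, the point given by Lemma~\ref{step} (ii) with $X=U_i$ lies in the neighborhood where \eqref{KL} holds. Since $\sqrt\mu<\|V_i\|\le G$ and $1/\vartheta\le2$, we obtain $\Delta_i\le C'\|V_i\|^{1/\vartheta}$. Lemma~\ref{step} (i) and the concavity of $\Delta\mapsto\Delta^{1-\vartheta}$ now give
\[
t_\mu\|V_i\|\le\frac{2(\Delta_i-\Delta_{i+1})}{\|V_i\|}\le C'\big(\Delta_i^{1-\vartheta}-\Delta_{i+1}^{1-\vartheta}\big).
\]
Summing and using Proposition~\ref{trap} (ii), we get
\[
\sum_{i<I}t_\mu\|V_i\|\le C'\Delta_0^{1-\vartheta}=o(1/k).
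\]
Each term is at least $\mu^{3/2}/C=1/(Cn_k)$. Hence $I\le n_k$ and $\|U_I-Z_k\|\le1/k$ for large $k$. Then $U_I$ satisfies \eqref{accept}, and $\res(X_k)\le C\sqrt{\mu_k}=Cn_k^{-1/3}$. Since $N\le Cn_k$, the proof is complete.
\end{proof}

The rate $N^{-2/d}$ for the objective value is the classical optimal one for global minimization \cite{NY}. The rate for the residual is the subject of the next section.

\section{Optimality of the convergence rate}\label{sec:lower}
We construct a random smooth instance in stages. At each stage we flatten the function near its critical points, and then push these points to a distant place through a thin hidden tube. An algorithm that misses the tube can find small gradients only near the old position. A tube of width about $N^{-1/(d-1)}$ escapes $N$ evaluations, and the bound on second derivatives allows an amplitude equal to the square of this width.

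\subsection{A hidden displacement}
A diffeomorphism is \emph{supported} in a set if it is the identity outside that set.

\begin{lemma}\label{hide}
Let $0<r\le R/4$ and $0<\delta<1$. Let $a\in\R^d$ with $|a|=R/2$, and put $a'=-\frac r{2R}a$. There is a constant $C_0$ with the following property. For every $N\ge1$ there are random smooth diffeomorphisms $\Pi,\Xi$ of $\R^d$ and a random compact set $T\subset\operatorname{int}\Ball_R$ such that, with $\Phi=\Xi\circ\Pi$:

(i) $\Pi$ is supported in $\Ball_{r/2}$, $\Xi$ is supported in $T$, $|\Phi(0)-a|\le r$ and $\Phi(a')=a'$.

(ii) $|D\Xi^{-1}|^2+|D^2\Xi^{-1}|\le C_0N^{2/(d-1)}$ everywhere. The first two derivatives of $\Phi$ and $\Phi^{-1}$ have a deterministic bound, which may depend on $N$.

(iii) Suppose that a deterministic strategy chooses $N$ points adaptively, and is told the value and the derivative of $\Phi^{-1}$ at each of them. Then all the points lie outside $T$ with probability at least $1-\delta$.
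\end{lemma}
\begin{proof}
Use orthonormal coordinates $x=(t,y)\in\R\times\R^{d-1}$ in which $a=(R/2,0)$ and $a'=(-r/4,0)$. Fix a smooth function $\zeta$ that vanishes outside $\Ball_1$ and has $\zeta(0)=1$. Let $z_0=0$, and let $z_1,\dots,z_N$ be independent and uniform in $\Ball_{r/16}$.

Let $0<\varrho\le r/16$ and $z_i(s)=(1-s)z_{i-1}+sz_i$. Let $\Pi_i$ be the time-one map of the equation
\[
\frac{dx}{ds}=\zeta\Big(\frac{x-z_i(s)}\varrho\Big)(z_i-z_{i-1}).
\]
It sends $z_{i-1}$ to $z_i$. It is supported in the closed $\varrho$-neighborhood $E_i$ of the segment $[z_{i-1},z_i]$. Hence $\Pi=\Pi_N\circ\dots\circ\Pi_1$ is supported in $\Ball_{r/8}$, and $\Pi(0)=z_N=:(t_*,y_*)$.

Fix a smooth function $\beta$ on $\R$ that equals $1$ on $[-\frac r{16},\frac R2+\frac r{16}]$ and vanishes outside $[-\frac r8,\frac R2+\frac r8]$. For $0<w\le r/16$, let $\Xi$ be the time-one map of the vector field $\beta(t)\,\zeta(0,(y-y_*)/w)\,a$. It is supported in
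\[
T=[-\tfrac r8,\tfrac R2+\tfrac r8]\times\{y:|y-y_*|\le w\},
\]
and $\Xi(z_N)=z_N+a$. Since $a'\notin T\cup\Ball_{r/8}$, Item (i) holds.

For any fixed $x$, the probability that $x\in T$ is at most a dimensional constant times $(w/r)^{d-1}$. We take $w=cN^{-1/(d-1)}$, with $c\le r/16$ independent of $N$, so that this probability is at most $\delta/(2N)$. Let $\psi(t,s)$ be the flow at time $s$ of the field $\frac R2\beta$ on $\R$, which does not depend on $N$. Then
\[
\Xi^{-1}(t,y)=\big(\psi\big(t,-\zeta(0,(y-y_*)/w)\big),\,y\big).
\]
Its first and second derivatives are $O(w^{-1})$ and $O(w^{-2})$. Moreover, all the maps depend smoothly on $(z_1,\dots,z_N)$, which ranges over a compact set. This proves Item (ii).

For $l\ge2$, the probability that $x\in E_l$ tends to zero with $\varrho$, uniformly in $x$. Indeed, this event requires that $|z_{l-1}-x|\le\sqrt\varrho$, or that $z_l$ lie in a cone with apex $z_{l-1}$, axis through $x$ and angle $O(\sqrt\varrho)$. Both probabilities tend to zero because $d\ge2$. We fix $\varrho$ so that the probability of $x\in E_l$ is at most $\delta/(2N^2)$.

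Consider a simulated run of the strategy in which the $i$th point $x_i$ is answered with $\Pi_1^{-1}\circ\dots\circ\Pi_i^{-1}$ in place of $\Phi^{-1}$. Then $x_i$ is a function of $z_1,\dots,z_{i-1}$. It is therefore independent of $T$ and of each $E_l$ with $l>i$. By a union bound, with probability at least $1-\delta$,
\[
x_i\notin T\cup\bigcup_{l>i}E_l\qquad\text{for all }i\le N.
\]
On this event, $\Xi^{-1}$ and all $\Pi_l^{-1}$ with $l>i$ are the identity near $x_i$. Every simulated answer is then correct, so the simulated run is the true run. This proves Item (iii).
\end{proof}

\subsection{The lower bound}
\begin{theorem}\label{thm:lower}
Let $\varepsilon_N>0$ satisfy $\varepsilon_N=o(N^{-2/(d-1)})$. For every deterministic or randomized algorithm, there is an instance of \eqref{P} with $f=0$, $B=I_n$, $h\in C^2$ and $L_h=G=1$ on which, with probability one, the sequence $\{X^{(N)}\}$ diverges or
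\[
\limsup_{N\to\infty}\ \frac1{\varepsilon_N}\min_{1\le i\le N}\res(X^{(i)})=\infty.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: construction.} Take a smooth Morse function $g$ on $\St$. By the Morse lemma \cite{Milnor}, after multiplying $g$ by a constant, there are finitely many charts $\chi_l$ with the following properties. They are defined near $\Ball_1$ and have disjoint images. The points $\chi_l(0)$ are all the critical points of $g$. Finally, $g\circ\chi_l=g(\chi_l(0))+g_l$, where $g_l(x)=\sum_i\pm x_i^2$.

Put $R_1=1$ and fix $a_1\in\R^d$ with $|a_1|=1/2$. In Step 3 we choose deterministic radii $r_j\le R_j/4$, integers $N_j$ and amplitudes $1\ge A_1\ge A_2\ge\dots>0$. Independently for each $j\ge1$, let $\Phi_j=\Xi_j\circ\Pi_j$ and $T_j$ be given by Lemma~\ref{hide} for
\[
(R,r,a,\delta,N)=(R_j,r_j,a_j,2^{-j},2N_j).
\]
Put $R_{j+1}=r_j/2$ and $a_{j+1}=a_j'$, so that $|a_{j+1}|=R_{j+1}/2$. Let $\lambda_j$ be a smooth nondecreasing function of $|x|$ that equals $0$ on $\Ball_{r_j/2}$ and $1$ outside $\Ball_{r_j}$. For $j\ge0$ define
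\[
\Psi_j=\Phi_1\circ\dots\circ\Phi_j,\qquad \Lambda_j=A_{j+1}+\sum_{i=1}^j(A_i-A_{i+1})\lambda_i,
\]
where $\Psi_0$ is the identity. Then $\Lambda_{j-1}=A_j$ on $\Ball_{R_j}$, and $\Lambda_j=\Lambda_{j-1}$ outside $\Ball_{r_j}$. Define $H_j=A_1g$ outside $\bigcup_l\chi_l(\Ball_1)$, and
\[
H_j\circ\chi_l=A_1g(\chi_l(0))+(\Lambda_jg_l)\circ\Psi_j^{-1}\quad\text{on }\Ball_1.
\]
The two formulas agree near the unit sphere, so $H_j$ is smooth on $\St$.

\emph{Step 2: two estimates.} The function $(H_j-H_{j-1})\circ\chi_l\circ\Psi_{j-1}$ vanishes outside $\Ball_{r_j}\cup T_j\subset\operatorname{int}\Ball_{R_j}$. Since $\lambda_j$ vanishes on $\Ball_{r_j/2}$, where $\Pi_j$ is supported, on $\Ball_{R_j}$ this function equals
\[
(A_j-A_{j+1})(\lambda_jg_l)\circ\Xi_j^{-1}+A_{j+1}\,g_l\circ\Phi_j^{-1}-A_jg_l.
\]
Lemma~\ref{hide} (ii) therefore gives, for a fixed $C^2$ norm on $\St$,
\begin{equation}\label{C2}
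\|H_j-H_{j-1}\|_{C^2}\le C_jA_jN_j^{2/(d-1)}+C_j'A_{j+1}.
\end{equation}

Next, $\nabla\Lambda_{j-1}(x)=\nu(x)x$ with $\nu\ge0$, and $\langle x,\nabla g_l\rangle=2g_l$. Hence
\[
\langle\nabla(\Lambda_{j-1}g_l),\nabla g_l\rangle=\Lambda_{j-1}|\nabla g_l|^2+2\nu g_l^2\ge A_j|\nabla g_l|^2,
\]
so $|\nabla(\Lambda_{j-1}g_l)(x)|\ge2A_j|x|$. Outside the charts, the Riemannian gradient of $g$ is bounded away from zero. It follows that
\begin{equation}\label{gradlow}
\|\grad H_{j-1}\|\ge c_jA_j\quad\text{outside }\ \mathcal O_j:=\bigcup_l\chi_l(\Psi_{j-1}(\Ball_{r_j})).
\end{equation}
The constants $C_j,C_j',c_j>0$ are deterministic and do not depend on the amplitudes. Furthermore, $C_j$ and $c_j$ depend only on $r_1,\dots,r_j$ and $N_1,\dots,N_{j-1}$, while $C_j'$ depends also on $N_j$.

\emph{Step 3: choice of the parameters.} Put $A_0=1$, $C_0'=0$ and $N_0=0$. At stage $j$, first choose $r_j\le R_j/4$ so small that, for every realization,
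\begin{equation}\label{rj}
r_j\operatorname{Lip}(\Psi_{j-1})\le2^{-j}/8.
\end{equation}
Then choose $\alpha_j\in(0,A_{j-1}]$ with $(C_j+C'_{j-1})\alpha_j\le2^{-j}$. Finally, use the hypothesis on $\varepsilon_N$ to choose $N_j>N_{j-1}$ so large that
\begin{equation}\label{Nj}
A_j:=\alpha_jN_j^{-2/(d-1)}\quad\text{satisfies}\quad c_jA_j>j\,\varepsilon_{N_j}.
\end{equation}

By \eqref{C2}, $H_j$ converges in $C^2$ to a function $H$ whose $C^2$ norm has a deterministic bound. Let $\pi$ be the nearest-point projection on a tubular neighborhood of $\St$. Let $\omega$ be a fixed smooth cutoff that is compactly supported in this neighborhood and equals $1$ on $\St$. We take $h=c\,\omega\cdot(H\circ\pi)$, with a deterministic $c>0$ so small that $\nabla h$ is $1$-Lipschitz and bounded by $1$.

\emph{Step 4: location of the small gradients.} Put $\mathcal T_j=\bigcup_l\chi_l(\Psi_{j-1}(T_j))$. For $i>j$, the difference $H_i-H_{i-1}$ is supported, in each chart, in
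\[
\Psi_{i-1}(\Ball_{R_i})\subseteq\Psi_j(\Ball_{R_{j+1}})\subseteq\Psi_{j-1}(\Ball_{r_j}\cup T_j).
\]
The difference $H_j-H_{j-1}$ is also supported in the last set. Hence $H=H_{j-1}$ outside the compact set $\mathcal O_j\cup\mathcal T_j$. By \eqref{gradlow} and \eqref{Nj},
\begin{equation}\label{small}
\|\grad H(X)\|\le j\,\varepsilon_{N_j}\quad\Longrightarrow\quad X\in\mathcal O_j\cup\mathcal T_j.
\end{equation}

Let $u_j=\Psi_{j-1}(0)$ and $v_j=\Psi_{j-1}(a_j)$, so that $u_1=0$ and $v_1=a_1$. Lemma~\ref{hide} (i) and \eqref{rj} give
\[
|u_{j+1}-v_j|\le2^{-j}/8,\qquad |v_{j+1}-u_j|\le2^{-j}/8.
\]
Using \eqref{rj} once more, we see that $\Psi_{j-1}(\Ball_{r_j})$ lies in $\Ball_{1/8}$ for odd $j$ and in $a_1+\Ball_{1/8}$ for even $j$. Thus there are two disjoint compact subsets of $\St$, one containing all $\mathcal O_j$ with odd $j$ and the other containing all $\mathcal O_j$ with even $j$.

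\emph{Step 5: the algorithm misses the tubes.} Fix $j$, and condition on the seed of the algorithm and on all stages other than $j$. In each chart,
\[
H\circ\chi_l=W_l\circ\Phi_j^{-1}\circ\Psi_{j-1}^{-1},\qquad
W_l=A_1g(\chi_l(0))+\lim_{i\to\infty}(\Lambda_ig_l)\circ\Phi_i^{-1}\circ\dots\circ\Phi_{j+1}^{-1}.
\]
The function $W_l$ is $C^2$ and does not depend on the randomness of stage $j$. If $\pi(X)\in\chi_l(\Ball_1)$, an evaluation at $X$ is thus determined by the value and the derivative of $\Phi_j^{-1}$ at the single point $\Psi_{j-1}^{-1}(\chi_l^{-1}(\pi(X)))$. All other evaluations do not depend on stage $j$. Regard the iterates $X^{(1)},\dots,X^{(N_j)}$ as additional evaluation points. By Lemma~\ref{hide} (iii), all of them lie outside $\mathcal T_j$ with probability at least $1-2^{-j}$. By the Borel--Cantelli lemma, almost surely this holds for all large $j$.

\emph{Step 6: divergence.} Consider such an outcome, and suppose that the upper limit in the theorem is finite. Since $\res$ and $\|\grad H\|$ are comparable, there are $M<\infty$ and indices $i_j\le N_j$ with
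\[
\|\grad H(X^{(i_j)})\|\le M\varepsilon_{N_j}.
\]
By \eqref{small} and Step 5, $X^{(i_j)}\in\mathcal O_j$ for all large $j$. Suppose that some index $i$ occurred infinitely often among the $i_j$. Then $\grad H(X^{(i)})=0$, and the same argument would place $X^{(i)}$ in $\mathcal O_j$ for all large $j$ of both parities. This contradicts Step 4, so $i_j\to\infty$. The sequence $\{X^{(N)}\}$ therefore visits each of two disjoint compact sets infinitely often, and it diverges.

We have shown that the conclusion holds almost surely with respect to $h$ and the seed jointly. By Fubini's theorem, there is a fixed $h$ for which it holds for almost every seed.
\end{proof}

Taking $\varepsilon_N=N^{-1/a}$ gives the following consequence.

\begin{corollary}\label{cor}
Let $a>0$ and $d>2a+1$. Suppose that, on every instance of \eqref{P}, an algorithm produces an iterate of residual at most $\epsilon$ within $O(\epsilon^{-a})$ evaluations, where the constant may depend on the instance. Then its iterates diverge on some instance.
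\end{corollary}

For example, complexity $O(\epsilon^{-3})$ rules out guaranteed convergence as soon as $d\ge8$.

Theorem~\ref{thm:lower} also applies to the original SRGD algorithm. Its smoothing parameters satisfy $\mu_k\ge\mu_0k^{-\sigma}$ for a fixed $\sigma\in(0,1)$. Its line search takes a bounded number of trials and returns a stepsize at least proportional to $\mu_k$ \cite[Proposition 4.7]{ZHYL}. When $f=0$, summing the Armijo inequalities gives $\min_{i\le k}\slope(X_i)=O(k^{-(1-\sigma)/2})$. Hence SRGD diverges on some instance whenever $d>1+4/(1-\sigma)$.

\section{Conclusion}\label{sec:end}
Under the hypotheses of \cite{ZHYL}, and for $n\ge3$, a restarted smoothing algorithm makes the whole sequence of iterates converge, and its limit is a global minimizer. It reaches residual $\epsilon$ within $O(\epsilon^{-(d-1)/2})$ evaluations. No algorithm whose iterates always converge has a bound of smaller order, even if it is randomized and aims only at stationary points. Measured by the stationarity residual, convergence of the iterates is therefore exactly as expensive as convergence to a global minimizer. Any convergence theorem for a method with a dimension-independent complexity exponent must rely on an additional assumption, such as the KL property.

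\begin{thebibliography}{99}
\small
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim., 16 (2005).
\bibitem{Aldous} D. Aldous, Minimization algorithms and random walk on the $d$-cube, Ann. Probab., 11 (1983).
\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Program., 137 (2013).
\bibitem{Beck} A. Beck, First-Order Methods in Optimization, SIAM, 2017.
\bibitem{BR} A. Beck and I. Rosset, A dynamic smoothing technique for a class of nonsmooth optimization problems on manifolds, SIAM J. Optim., 33 (2023).
\bibitem{BDL} J. Bolte, A. Daniilidis and A. Lewis, The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM J. Optim., 17 (2007).
\bibitem{BP} J. M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Trans. Amer. Math. Soc., 303 (1987).
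\bibitem{Bubeck} S. Bubeck, Convex optimization: algorithms and complexity, Found. Trends Mach. Learn., 8 (2015).
\bibitem{BM} S. Bubeck and D. Mikulincer, How to trap a gradient flow, in Conference on Learning Theory, 2020.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, Math. Program., 184 (2020).
\bibitem{CDW} B. Chen, K. Deng and H. Wang, A single-loop projected method for nonconvex--concave minimax optimization on compact manifolds, arXiv:2612.16635.
\bibitem{Clarke} F. H. Clarke, Optimization and Nonsmooth Analysis, SIAM, 1990.
\bibitem{DJHW} K. Deng, J. Jin, J. Hu and H. Wang, Adaptive Riemannian ADMM for nonsmooth optimization: optimal complexity without smoothing, arXiv:2510.18617.
\bibitem{HZ} A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, in Conference on Learning Theory, 2023.
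\bibitem{HXQYZ} C. Huang, X. Xie, A. Qi, L. Yang and Q. Zhang, Convergence analysis of the Riemannian proximal gradient method with inexact oracle, arXiv:2606.25764.
\bibitem{Li} X. Li, S. Chen, Z. Deng, Q. Qu, Z. Zhu and A. M.-C. So, Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods, SIAM J. Optim., 31 (2021).
\bibitem{Milnor} J. Milnor, Morse Theory, Princeton University Press, 1963.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{PWHD} Z. Peng, W. Wu, J. Hu and K. Deng, Riemannian smoothing gradient type algorithms for nonsmooth optimization problem on compact Riemannian submanifold embedded in Euclidean space, arXiv:2212.03526.
\bibitem{SDH} W. Si, Z. Deng and W. Huang, A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity, arXiv:2612.03301.
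\bibitem{Soare} R. I. Soare, Turing Computability: Theory and Applications, Springer, 2016.
\bibitem{Tao1} M. Tao, Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods, arXiv:2608.20859.
\bibitem{Tao2} M. Tao, Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka--\L ojasiewicz framework, arXiv:2609.28306.
\bibitem{Vav} S. A. Vavasis, Black-box complexity of local minimization, SIAM J. Optim., 3 (1993).
\bibitem{XLP} J. Xu, G. Li and T. K. Pong, Kurdyka--\L ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods, arXiv:2610.26263.
\bibitem{XJLS} M. Xu, B. Jiang, Y.-F. Liu and A. M.-C. So, On the oracle complexity of a Riemannian inexact augmented Lagrangian method for Riemannian nonsmooth composite problems, arXiv:2410.00482.
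\bibitem{ZHYL} J. Zhu, J. Huang, L. Yang and Q. Li, Smoothing algorithms for nonsmooth and nonconvex minimization over the Stiefel manifold, arXiv preprint, March 2023.
\end{thebibliography}

\end{document}
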